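# Dynamic Pricing Without Knowing How Demand Will Evolve: The Minimax Regret Exponent for Lipschitz Demand with a Finite-Dimensional Trend

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $d\ge1$ products that draw on one finite stock, over a single season, in a market of size $n$. The demand function is unknown and changes during the season. Its dependence on price is nonparametric: it is bounded and Lipschitz, and total demand decreases uniformly in each price. Its dependence on time lies in a known nondegenerate space of dimension $k+1$ that contains the linear functions, such as the polynomials of degree $k\ge1$. For policies that may change prices freely, and for sufficiently wide class constants, we prove that the minimax regret is $n^{-\alpha}$ up to logarithmic factors, where

$$\alpha=\min\Big\{\frac{1}{2k+1},\ \frac{2}{2k+2d+5}\Big\}.$$

For one product with a linear trend this is $n^{-2/9}$. The second exponent is the cost of testing, early in the season, prices that will become profitable only later. For one product with concave revenue and a polynomial trend of degree $k\ge2$, the exponent is $1/(2k+1)$. For concave revenue and $k=1$ we place it between $1/4$ and $2/7$.

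**Keywords:** Revenue management, nonstationary demand, learning, minimax regret, value of information.

## 1 Introduction

Besbes and Zeevi (2009) asked how much revenue is lost when a finite inventory must be priced without knowledge of the demand function. Their nonparametric policy tests a grid of prices and then commits. It loses a fraction of order $n^{-1/4}$, up to a logarithm. Later work improved this rate by concentrating experiments on prices that already look profitable.

These results assume that demand stays the same throughout the season. In many applications it does not. Business travelers book late, and fashion goods lose their appeal. The value of a unit of stock then depends on what later customers will buy at the prices that will be right for *them*. To estimate this value the seller must test those prices now, when they are unprofitable, and extrapolate the results. Waiting makes extrapolation easier, but in the meantime stock is sold against the wrong opportunity cost.

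We determine the cost of this problem when the seller knows the form of the dependence on time, but has no parametric model of the dependence on price. The leading example is

$$\lambda(s,p)=\theta_0(p)+s\,\theta_1(p)+\dots+s^k\theta_k(p),$$

where $s$ is time and the functions $\theta_0,\dots,\theta_k$ are all unknown. Under the assumptions of Section 3, our contributions are the following.

i.) We construct a policy whose regret is at most $n^{-\alpha}$ times a power of $\log n$, with $\alpha$ as in the abstract (Proposition 1). Revenue need not be concave or unimodal.

ii.) We show that no policy improves on $n^{-\alpha}$, for every $k\ge1$ and $d\ge1$ (Proposition 2). In particular, once a linear trend is allowed in this class, even the rate $n^{-1/4}$ is out of reach.

iii.) We show that no polynomial rate is possible over an infinite-dimensional space of analytic time profiles containing the linear functions (Corollary 1).

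iv.) For the regular (concave revenue) single-product demand functions of Besbes and Zeevi, we find the exponent for polynomial trends of every degree $k\ge2$. For $k=1$ we obtain bounds that do not match (Propositions 3 and 4).

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat Lipschitz and regular demand, and Section 6 interprets the results. Appendix A proves the propositions and Appendix B the lemmas.

## 2 Related Literature

**Stationary demand.** Wang, Deng and Ye (2014) reduced the single-product regret to $n^{-1/2}$, up to logarithms, for smooth and strongly concave revenue. Without concavity, Babaioff et al. (2015) obtained the exponent $1/3$ in a model with discrete customers. Besbes and Zeevi (2012) obtained the exponent $1/(d+3)$ for networks with Lipschitz demand. Further developments include Badanidiyuru, Kleinberg and Slivkins (2018), Miao and Wang (2024), and Ao, Jiang and Simchi-Levi (2026).

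**Changing demand.** Gallego and van Ryzin (1997) allow demand to vary with time, but assume it is known. Keskin and Zeevi (2017) and Jiang and Zhao (2026) study unknown changing demand without a stock constraint, so that only current demand has to be tracked. With a stock constraint and adversarial changes, vanishing regret is impossible (Immorlica et al. 2022).

Two papers are closest to this one. Lyu and Cheung (2023) consider finitely many actions whose stationary mean outcomes are multiplied by an observed, time-varying volume. They bound regret above and below in terms of the error of a supplied forecast of total volume. In their model the ranking of actions at a given shadow price does not change over time. Agrawal, Yin and Zeevi (2021) obtain relative regret of order $n^{-1/3}$ in the two-parameter Bass model, where the imitation effect is hard to estimate early on. Our exponent $1/(2k+1)$ reflects the same kind of extrapolation effect. The other exponent comes from the need to explore future prices, which neither model has.

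**Related work in other disciplines.** Our policy uses multilevel Monte Carlo (Giles 2008), an iterated approximate form of Ekeland's (1974) variational principle and, for regular demand, the three-point search of Agarwal et al. (2013). The main lower bound hides small bumps on a flat revenue curve, as in Kleinberg and Leighton (2003). It also makes the informative actions costly, as in partial monitoring (Cesa-Bianchi, Lugosi and Stoltz 2006).

## 3 Problem Formulation

**Model primitives.** The season is $[0,1]$. There are $d$ products, and each sale uses one unit from a common stock of $nx$ units, with $x>0$. At each time the seller posts a price vector in $P=[\underline p,\bar p]^d$, where $0<\underline p<\bar p$, or a shut-off price $p_\infty$ at which nothing sells. If $p$ is posted at time $s$, purchases of product $i$ arrive with Poisson intensity $n\lambda_i(s,p)$. The total sales rate and the revenue rate are

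$$q(s,p)=\sum_i\lambda_i(s,p),\qquad r(s,p)=\sum_i p_i\lambda_i(s,p).$$

An admissible policy is non-anticipating, may randomize, and never sells more than $nx$ units. It observes only purchases. The number of price changes is unrestricted. We write $J_n^\pi(\lambda)$ for the expected revenue of policy $\pi$.

**The class of demand functions.**

**Assumption 1 (time).** $V$ is a $(k+1)$-dimensional space of real-analytic functions on $[0,1]$ that contains $1$ and $s$. No nonzero member of $V$ has a zero of order greater than $k$ in $[0,1]$.

Polynomials of degree at most $k$ qualify. So does a linear trend plus finitely many sine–cosine pairs of known frequencies, since that space solves a linear differential equation of order $k+1$.

**Assumption 2 (price).** Each $\lambda_i(\cdot,p)$ is a nonnegative member of $V$. Moreover, for positive constants $M,\overline K,\underline K$ and all $s$:

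(i.) $q(s,p)\le M$ for all $p\in P$;

(ii.) $\sum_i|\lambda_i(s,p)-\lambda_i(s,p')|\le\overline K\|p-p'\|_\infty$ for all $p,p'\in P$;

(iii.) raising any one price by $a>0$ lowers $q(s,\cdot)$ by at least $\underline Ka$.

Let $\mathcal L$ be this class. For $d=1$, conditions (i.)–(iii.) are the boundedness and two-sided Lipschitz conditions of Besbes and Zeevi (2009). The seller knows $V$ and the three constants. Lower bounds require, as theirs did, that the class not be too narrow.

**Assumption 3 (lower bounds only).** $M$, $\overline K$ and $1/\underline K$ exceed a threshold that depends only on $d,x,\underline p,\bar p$.

**The minimax regret objective.** The full information deterministic benchmark is

$$J^D(\lambda)=\sup\Big\{\int_0^1r(s,p(s))\,ds:\ \int_0^1q(s,p(s))\,ds\le x\Big\}.$$

The regret and the minimax regret are

$$\mathcal R_n^\pi(\lambda)=1-\frac{J_n^\pi(\lambda)}{nJ^D(\lambda)},\qquad \mathcal R_n^*(\mathcal L)=\inf_\pi\sup_{\lambda\in\mathcal L}\mathcal R_n^\pi(\lambda).$$

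A seller who knows $\lambda$ has regret $O(n^{-1/2})$ (Gallego and van Ryzin 1997). All the rates below are slower, so they measure the value of knowing $\lambda$.

Throughout, $L=\log n$ and $n$ is sufficiently large. Positive constants $c,C$ depend only on $V,d,x,\underline p,\bar p,M,\overline K,\underline K$, and may change from line to line. The notation $\tilde O$ hides such constants and a fixed power of $L$.

## 4 Main Results: The Lipschitz Case

### 4.1 A pricing algorithm

A *plan* $\sigma$ on a time interval assigns a probability distribution over $P$ to each time. Such lotteries can be implemented by rapid price switching (see Appendix A). Let $\mathrm{Rev}(\sigma)$ and $\mathrm{Con}(\sigma)$ be the integrals of $r$ and $q$ under the plan. Given a stock *quota* $z$, its net value is

$$\mathrm{Net}(\sigma,z)=\mathrm{Rev}(\sigma)-\bar p\,(\mathrm{Con}(\sigma)-z)^+ .$$

For real $y$, let $U(t,y)$ be the maximum of $\mathrm{Net}(\sigma,y)$ over plans on $[t,1]$.

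The policy learns through *probes*. A probe shows one price to a small share of the traffic, fits a member of $V$ to the resulting sales, and extrapolates it over the season. The routine $\mathrm{Plan}(t,y,h,\epsilon)$ of Lemma 3 uses probes to find a plan on $[t,t+h]$ and a quota. If the season were continued optimally from $t+h$, this pair would lose $O(\epsilon L)$.

---

**Algorithm 1:** $\pi(R)$

**Step 1. Initialization.** Let $t_0$ be the power of 2 in $[2R,4R)$. Set $y=x$. The plan on $[0,t_0]$ posts $\bar p$ for every product.

**Step 2. Learning and pricing.** For $t=t_0,2t_0,\dots,1/2$:

(a) Set $h=\max\{t,R/t\}$ and $\epsilon=Rh/t$.

(b) During $[t/2,t]$, run $\mathrm{Plan}(t,y,h,\epsilon)$ and obtain $(\sigma,z)$. Traffic not used by probes follows the plan currently in force.

(c) Compress $\sigma$ from $[t,t+h]$ onto $[t,2t]$ by an affine change of time, and put the compressed plan in force. Replace $y$ by $y-(t/h)z$.

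**Step 3. Stock-out.** If the stock runs out, post $p_\infty$ from then on.

---

**Intuition and key underlying ideas.** The parameter $R$ is the loss allowed in each epoch $[t,2t]$. Two ideas reduce the amount of exploration.

The first is compression. When $t<\sqrt R$, the policy plans beyond the epoch and runs that plan at accelerated speed. It then bears only a fraction $t/h$ of the planning error, so a coarser forecast is enough.

The second is that planning $h$ time units ahead costs only a fraction $h$ of what it costs to learn the whole demand function. At most $Mh$ units of scaled stock are at stake, so their marginal value is needed only to within $\epsilon/h$. At this resolution, fine comparisons are needed only among prices with nearly equal sales rates.

The critical time is $t=\sqrt R$. A full grid has $R^{-d}$ prices, of which a fraction $\sqrt R$ is examined. Each needs $R^{-2}$ observations, and extrapolation multiplies this by $t^{-2k}=R^{-k}$. Setting the resulting cost $R^{-k-d-3/2}/n$ equal to $R$ gives the second exponent in $\alpha$.

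### 4.2 Performance analysis

Recall that $\alpha=\min\{1/(2k+1),\,2/(2k+2d+5)\}$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For a suitable $R_n=\tilde O(n^{-\alpha})$, the policy $\pi_n=\pi(R_n)$ satisfies*

$$\sup_{\lambda\in\mathcal L}\mathcal R_n^{\pi_n}(\lambda)\le(\log n)^C\,n^{-\alpha}.$$

**Proposition 2.** *Let Assumptions 1–3 hold. Every admissible policy satisfies*

$$\sup_{\lambda\in\mathcal L}\mathcal R_n^\pi(\lambda)\ge c\,n^{-\alpha}.$$

Together, these determine the minimax exponent for all $k,d\ge1$:

$$c\,n^{-\alpha}\ \le\ \mathcal R_n^*(\mathcal L)\ \le\ (\log n)^C\,n^{-\alpha}.$$

**Corollary 1.** *Let $V$ be an infinite-dimensional space of real-analytic functions on $[0,1]$ containing $1$ and $s$, and let Assumptions 2 and 3 hold. Then $n^a\mathcal R_n^*(\mathcal L)\to\infty$ for every $a>0$.*

## 5 Main Results: The Regular Case

Let $d=1$ and let $V$ be the polynomials of degree at most $k$. Let $\mathcal L^{\rm reg}\subset\mathcal L$ consist of the demand functions for which, at every time, the revenue rate is a concave function of the sales rate. This is the regularity condition of Besbes and Zeevi (2009). It lets a three-point search replace the finest grid searches in the planning routine.

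**Proposition 3.** *We have $\mathcal R_n^*(\mathcal L^{\rm reg})=\tilde O(n^{-1/(2k+1)})$ for $k\ge2$, and $\mathcal R_n^*(\mathcal L^{\rm reg})=\tilde O(n^{-1/4})$ for $k=1$.*

**Proposition 4.** *Let Assumption 3 hold. Then $\mathcal R_n^*(\mathcal L^{\rm reg})\ge c\,n^{-1/(2k+1)}$ for $k\ge2$, and $\mathcal R_n^*(\mathcal L^{\rm reg})\ge c\,n^{-2/7}$ for $k=1$.*

The exact exponent for $k=1$ remains open. The lower bound shows that it is not the value $1/3$ that extrapolation alone would suggest.

## 6 Qualitative Insights

| Class | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| One product, regular | between $1/4$ and $2/7$ | $1/5$ | $1/7$ | $1/9$ |
| One product, Lipschitz | $2/9$ | $2/11$ | $1/7$ | $1/9$ |
| Two products, Lipschitz | $2/11$ | $2/13$ | $2/15$ | $1/9$ |

*Table 1: Minimax regret exponents for polynomial trends of degree $k$.*

**Which prior information matters.** A nonparametric model of price response still permits polynomial regret. By Corollary 1, an infinite-dimensional space of analytic time profiles containing the linear ones does not. When $k\ge d+2$, the exponent depends only on the number of time parameters.

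**Where the loss occurs.** When $k\le d+1$, the hard instances force a loss of order $R=n^{-\alpha}$ during an opening period of length $\sqrt R$. In those instances the seller already knows current demand very accurately. What is missing is the value of the stock.

**Limitations.** The policy must know $V$, and it changes prices very often. We have not optimized constants or logarithmic factors.

## A Proofs of Main Results

**Preliminaries and notation.** Put $\phi_s(\mu)=\max_{p\in P}\{r(s,p)-\mu q(s,p)\}$.

*Fact 1.* We have

$$U(t,y)=\min_{0\le\mu\le\bar p}\Big\{\mu y+\int_t^1\phi_s(\mu)\,ds\Big\},\qquad U(0,x)=J^D. \tag{A-1}$$

Indeed, the pairs $(\mathrm{Rev},\mathrm{Con})$ form a compact convex set, and $\mathrm{Net}=\min_{0\le\mu\le\bar p}\{\mathrm{Rev}+\mu(y-\mathrm{Con})\}$. Exchanging maximum and minimum gives the first identity. Lagrangian duality gives the same formula for $J^D$: rapid switching reproduces lotteries, multipliers above $\bar p$ never help, and $p_\infty$ is redundant because $\phi_s\ge0$ on $[0,\bar p]$.

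Thus $U(t,\cdot)$ is concave, and its supergradients are the minimizers in (A-1). A minimizer for $(0,x)$ is called a *shadow price*. The left and right derivatives of $\phi_s$ at $\mu$ are minus the largest and minus the smallest sales rate among the maximizing prices.

*Fact 2.* For $t\le u$,

$$U(t,y)=\max_{\sigma,z}\{\mathrm{Net}(\sigma,z)+U(u,y-z)\}, \tag{A-2}$$

where $\sigma$ ranges over plans on $[t,u]$ and $z$ over the reals. The inequality "$\ge$" follows from $(a+b)^+\le a^++b^+$. Equality holds when $\sigma$ is the first part of an optimal plan and $z=\mathrm{Con}(\sigma)\in[0,M(u-t)]$.

*Fact 3.* All norms on $V$ are equivalent, so $r$ and $q$ are $C$-Lipschitz in time. By Assumption 2(iii.), the lowest prices sell at rate at least $\underline K(\bar p-\underline p)$. Hence $c\le J^D\le\bar px$. It therefore suffices to bound the loss $\Lambda(\lambda)=J^D(\lambda)-J_n^\pi(\lambda)/n$.

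**Implementing lotteries.** Represent demand by potential customers arriving at rate $nM$, each of whom buys product $i$ with probability $\lambda_i/M$. We analyze the policy as if each customer received an independent draw from the current lottery. A draw includes a label saying which probe, if any, it belongs to.

To implement this with posted prices, first average each plan over fixed cells of length at most $1/n$. By Fact 3 this changes revenue and consumption by $O(1/n)$. Lotteries now change only at deterministic times. Subdivide time further into slots of length at most $n^{-3}$, and make one draw per slot. The two systems can be coupled to agree unless some slot contains two potential customers, which has probability $O(1/n)$. The total effect on $\Lambda$ is $O(1/n)$.

**Auxiliary results.** Lemmas 1–3 refer to the system with unlimited stock. A probe that takes a share $a$ of the traffic in a window of length $\ell$ is said to use *time* $a\ell$.

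**Lemma 1 (probes).** *Let $\ell\le c$ and $e\le1$. A probe of price $p$ that uses time $CL\ell^{-2k}e^{-2}/n$ in a window of length $\ell$ estimates $r(s,p)$ and $q(s,p)$ within $e$ for all $s\in[0,1]$. It fails with probability at most $n^{-d-9}$.*

We call $e$ the accuracy of the probe. A procedure issues probes in *rounds*, each occupying its own window. Its *weight* is a deterministic upper bound on the sum of $e^{-2}$ over its probes.

**Lemma 2 (marginal value of stock).** *Let $u\in[0,1]$, $1/n\le\epsilon\le\Delta\le1$, $w=\epsilon/\Delta$ and $\mu\in[-\Delta,\bar p+\Delta]$. There is a procedure with $O(L^2)$ rounds and weight $\tilde O(\epsilon^{-d-1}/\Delta)$ that returns a number $Q$ such that, with probability at least $1-n^{-3}$:*

*(a) at every $y\ge Q+w$, all supergradients of $U(u,\cdot)$ are at most $\mu+\Delta$;*

*(b) at every $y\le Q-w$, all supergradients of $U(u,\cdot)$ are at least $\mu-\Delta$.*

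*On $\mathcal L^{\rm reg}$ the weight can be reduced to $\tilde O(\epsilon^{-2})$.*

**Lemma 3 (planning).** *Let $1/n\le\epsilon\le h\le1-t$ and $y\in\mathbb R$. There is a procedure $\mathrm{Plan}(t,y,h,\epsilon)$ with $O(L^3)$ rounds and weight $\tilde O(h\epsilon^{-d-2})$. It returns a plan $\sigma$ on $[t,t+h]$ and a quota $z\in[0,Mh]$ such that, with probability at least $1-n^{-2}$,*

$$\mathrm{Net}(\sigma,z)+U(t+h,y-z)\ge U(t,y)-C\epsilon L. \tag{A-3}$$

*On $\mathcal L^{\rm reg}$ the weight can be reduced to $\tilde O(\epsilon^{-2}+(h/\epsilon)^3)$.*

For a demand function with shadow price $\mu$, define the *gap*

$$g(s,p)=\phi_s(\mu)-r(s,p)+\mu q(s,p)\ge0,\qquad p\in P\cup\{p_\infty\}.$$

**Lemma 4 (testing).** *Fix an admissible policy.*

*(a) $\Lambda(\lambda)\ge\mathbb E\int_0^1g(s,p(s))\,ds$.*

*(b) Let $\lambda^0,\lambda^1$ have all components at least $c$ on $[0,1]\times P$. Suppose there is a set $S\subset P$ such that, at all times $s\le t$, we have $g^0\ge\rho$ off $S$ and $g^1\ge\rho$ on $S$. Then*

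$$\Lambda(\lambda^0)+\Lambda(\lambda^1)\ge\frac{t\rho}{4}\exp\Big(-Cn\,\mathbb E^0\!\int_0^t\|\lambda^0-\lambda^1\|^2(s,p(s))\,ds\Big).$$

### A.1 Proofs of the results in Section 4

**Proof of Proposition 1.**

*Step 1: passing to fluid quantities.* Run the policy with unlimited stock, and let $\mathrm{Rev}$ and $\mathrm{Con}$ be the season-long integrals of its revenue and sales rates. Enforcing the stock constraint forfeits at most $\bar p$ for each request beyond $\lfloor nx\rfloor$. The number of requests differs from $n\,\mathrm{Con}$ by a martingale with variance at most $nM$. Hence

$$J_n^\pi/n\ge\mathbb E[\mathrm{Rev}-\bar p(\mathrm{Con}-x)^+]-Cn^{-1/2}. \tag{A-4}$$

*Step 2: time spent on probes.* In every epoch $R\le\epsilon\le h\le1/2$, so Lemma 3 applies provided $R\ge1/n$. Divide $[t/2,t]$ into equal windows, one per round, of length of order $t/L^3$. By Lemmas 1 and 3, the probes use time at most $L^{C_0}t^{-2k}h\epsilon^{-d-2}/n$ for a constant $C_0$. Now

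$$t^{-2k}h\epsilon^{-d-2}=\begin{cases}t^{2d+3-2k}R^{-2d-3},&R\le t\le\sqrt R,\\ t^{1-2k}R^{-d-2},&\sqrt R\le t\le1.\end{cases}$$

Since $k\ge1$, the maximum is attained at $t=R$ or $t=\sqrt R$. It equals $\max\{R^{-2k},R^{-k-d-3/2}\}=R^{1-1/\alpha}$.

Take $R=(L^{C_0+4}/n)^\alpha$. The probes of each call then use time at most $R/L^4$. This is shorter than one window, so the traffic shares sum to at most one. Probing changes the revenue and consumption of each epoch by at most $CR$.

*Step 3: one epoch.* Suppose (A-3) holds. Put $\vartheta=t/h$, and let $\tilde\sigma$ be the compressed plan. We claim that

$$\mathrm{Net}(\tilde\sigma,\vartheta z)+U(2t,y-\vartheta z)\ge U(t,y)-CRL. \tag{A-5}$$

If $h=t$, this is (A-3). Otherwise $th=R$. Compression moves each instant by at most $h$, and the compressed plan lasts for time $t$. By Fact 3,

$$\mathrm{Net}(\tilde\sigma,\vartheta z)\ge\vartheta\,\mathrm{Net}(\sigma,z)-Cth .$$

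Let $(\sigma^*,z^*)$ attain (A-2) with $u=t+h$. Compress $\sigma^*$ onto $[2t,t+h]$ and give it the quota $(1-\vartheta)z^*$. This moves each instant by at most $t$, over a duration of at most $h$. By (A-2) and the concavity of $U(t+h,\cdot)$,

$$\begin{aligned}U(2t,y-\vartheta z)&\ge(1-\vartheta)\mathrm{Net}(\sigma^*,z^*)+U\big(t+h,\,y-\vartheta z-(1-\vartheta)z^*\big)-Cth\\&\ge(1-\vartheta)U(t,y)+\vartheta\,U(t+h,y-z)-Cth .\end{aligned}$$

Add the last two displays, and use (A-3) together with $\vartheta\epsilon=R$. This gives (A-5).

*Step 4: summing over epochs.* With probability at least $1-1/n$, all $O(L)$ calls succeed. Let $y_{\rm end}$ be the final value of $y$, and note that $U(1,y_{\rm end})=-\bar p(-y_{\rm end})^+$. Summing (A-5) gives

$$\sum_{\rm epochs}\mathrm{Net}(\tilde\sigma,\vartheta z)-\bar p(-y_{\rm end})^+\ge U(t_0,x)-CRL^2\ge J^D-CRL^2 .$$

The quotas sum to $x-y_{\rm end}$. By subadditivity of the positive part, the left side is at most $\mathrm{Rev}-\bar p(\mathrm{Con}-x)^++CRL$. The last term accounts for the probes and for the interval $[0,t_0]$. By (A-4), $\Lambda\le CRL^2$. ∎

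**Proof of Proposition 2.**

*Step 1: the instances.* Since $\dim V=k+1$, there is a nonzero $v\in V$ with $|v(s)|\le Cs^k$. Normalize it so that $|v|\le1$. By analyticity, after a possible change of sign, $v\ge v_0>0$ on some interval $I_0\subset[3/4,1]$.

Let $m(p)$ be the average of the $d$ prices. Put $\kappa=(\bar p-\underline p)/12$ and $m_j=\underline p+3j\kappa$ for $j=1,2,3$. We will choose, in this order, a small constant $\zeta$, a large constant $A\ge1$, and small constants $\eta$ and $\Delta_0$. For $0<\Delta\le\Delta_0$, put $\delta=\eta\Delta$ and

$$Z_1=\{m_1\},\qquad Z_2=\{m_2\},\qquad Z_3=[m_3-2\Delta,m_3].$$

The functions $\chi_j(p)=(1-\mathrm{dist}(m(p),Z_j)/\kappa)^+$ have disjoint supports.

The slab $\{p\in P:m_3-2\Delta\le m(p)\le m_3-\Delta\}$ contains $N\ge c\Delta^{1-2d}$ disjoint cubes of side $2\Delta^2$. Call their centers $p^1,\dots,p^N$, and define

$$f^0(s,p)=(1+\delta-s)\chi_1(p)+\chi_2(p)+2s\chi_3(p),$$

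$$f^i(s,p)=f^0(s,p)+v(s)\big(\Delta^2-\|p-p^i\|_\infty\big)^+,\qquad 1\le i\le N.$$

In instance $i\ge0$, every product has demand $q^i/d$, where

$$r^i=b(1+\zeta f^i),\qquad q^i=r^i/m(p).$$

The revenue rate is then indeed $r^i$.

In instance 0, revenue is maximized by the *base path*. It uses $m=m_1$ on $[0,\delta]$, $m=m_2$ on $[\delta,1/2]$, and $m=m_3$ on $[1/2,1]$. Choose $b$ so that this path consumes exactly $x$. Then $0$ is a shadow price of instance 0.

Each $f^i$ is bounded by 3 in absolute value and is $(2/\kappa+1)$-Lipschitz in $p$. For small $\zeta$, therefore, $b$ lies between two positive constants, and $\log q^i$ decreases in each price at rate at least $1/(2d\bar p)$. These bounds depend only on $d,x,\underline p,\bar p$. Under Assumption 3, all the instances belong to $\mathcal L$.

*Step 2: every bump raises the shadow price.* Fix $i\ge1$ and put $\bar\mu=A\delta$. Let $p$ maximize $r^i-\bar\mu q^i=r^i(1-\bar\mu/m)$ at time $s$. Comparing it with any $p'\in P$ gives, when $\bar\mu\le\underline p/2$,

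$$f^i(s,p')-f^i(s,p)\le C_1\bar\mu\,|m(p)-m(p')|. \tag{A-6}$$

Put $C_2=C_1\bar p+1$. Take $\Delta_0$ so small that $\Delta^2\le\bar\mu<1/(4C_2)$ and $\bar\mu\le\underline p/2$. Writing $m=m(p)$, we draw three conclusions.

* If $s\le1/2-C_2\bar\mu$, then $m\le m_2$. Otherwise, take $p'$ with $m(p')=m_2$. The left side of (A-6) is then at least $\min\{(m-m_2)/\kappa,\ C_2\bar\mu\}$, a contradiction.
* If $s\ge1/2$, then $m\le m_3$. Otherwise, take $p'$ with $m(p')=m_3$. The left side is at least $\min\{(m-m_3)/\kappa,\ 1\}$, a contradiction.
* If $s\in I_0$, then $m\le m_3-\Delta$. Otherwise $m\in(m_3-\Delta,m_3]$, and $p'=p^i$ gives $v_0\Delta^2\le2C_1A\eta\Delta^2$. This is false for small $\eta$.

Inequality (A-6) also gives $f^i(s,p)\ge\max\{1,2s\}-C\bar\mu$. On the base path, $f^0=\max\{1,2s\}$ for $s\ge\delta$.

So, outside a set of times of length $C\bar\mu$, every maximizer sells at least as fast as the base path does in instance 0, less $C\bar\mu$. On $I_0$ this lower bound improves by $c\Delta$. Every path of maximizers therefore consumes at least

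$$x+c\Delta-CA\eta\Delta>x$$

when $\eta$ is small. Here $c$ and $C$ do not depend on $A$ or $\eta$. The objective in (A-1) thus has a negative right derivative at $\bar\mu$, and every shadow price of instance $i$ exceeds $A\delta$.

*Step 3: the instances need different opening prices.* Let $S=\{\chi_1>0\}$ and $s\le\delta/2$. In instance 0, every price off $S$ has gap at least $b\zeta\delta/2$. Every price in the slab has gap at least $b\zeta/2$.

In instance $i\ge1$, compare $p\in S$ with a price whose average is $m_2$. The revenue rate of $p$ is higher by at most $b\zeta\delta$. Its sales rate is higher by at least a constant $c_1>0$. By Step 2, its gap is at least $(Ac_1-b\zeta)\delta$, which exceeds $\delta$ for large $A$.

*Step 4: finding the bump is expensive.* Fix $t\le\delta/2$ with

$$n\,t^{2k+1}\Delta^{2d+4}\le1. \tag{A-7}$$

We show that some instance has loss at least $ct\Delta$. We may suppose that $\Lambda(\lambda^0)\le t\Delta$. By Step 3 and Lemma 4(a), the expected time spent in the slab before $t$, under instance 0, is at most $Ct\Delta$. Some cube $i$ therefore receives expected time at most $Ct\Delta/N\le Ct\Delta^{2d}$.

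Instances 0 and $i$ differ only on that cube, and by at most $Ct^k\Delta^2$ before time $t$. The exponent in Lemma 4(b) is thus at least $-Cnt^{2k+1}\Delta^{2d+4}\ge-C$. By Step 3, $\Lambda(\lambda^0)+\Lambda(\lambda^i)\ge ct\Delta$.

Finally, two choices satisfy (A-7):

* $\Delta=\Delta_0$ and $t=n^{-1/(2k+1)}$, which gives loss $c\,n^{-1/(2k+1)}$;
* $\Delta=n^{-1/(2k+2d+5)}$ and $t=\eta\Delta/2$, which gives loss $c\,n^{-2/(2k+2d+5)}$. ∎

**Proof of Corollary 1.** For every $k$, the space $V$ contains a nonzero $v$ that vanishes to order at least $k$ at $0$. The preceding proof used only the functions $1$, $s$ and $v$. Hence $\mathcal R_n^*\ge c_kn^{-1/(2k+1)}$ for every $k$ and all large $n$. ∎

### A.2 Proofs of the results in Section 5

**Proof of Proposition 3.** Use the regular version of Lemma 3 in Algorithm 1. Only Step 2 of the proof of Proposition 1 changes. We have $h/\epsilon=t/R$ and $\epsilon=\max\{R,R^2/t^2\}$. Checking each term at $t=R$, $\sqrt R$ and $1$ gives

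$$t^{-2k}\big(\epsilon^{-2}+(h/\epsilon)^3\big)\le2\max\{R^{-2k},R^{-k-2}\}.$$

The proof therefore goes through with $\alpha$ replaced by $1/\max\{2k+1,k+3\}$. ∎

**Proof of Proposition 4.**

*Case 1: $k\ge2$.* Put $p_0=(\underline p+\bar p)/2$ and $\zeta=(\bar p/p_0)^2-1$. Let

$$\lambda^0(s,p)=xp_0^2/p^2,\qquad\lambda^1(s,p)=(1+\zeta s^k)\lambda^0(s,p).$$

Both are regular, since revenue is proportional to the square root of the sales rate. The constant prices that clear the stock are $p_0$ and $p_1=p_0\sqrt{1+\zeta/(k+1)}<\bar p$.

The function $(p-\mu)/p^2$ has its unique maximum at $p=2\mu$, so $p_0/2$ and $p_1/2$ are shadow prices. Lemma 4(b) applies with $S=[\underline p,(p_0+p_1)/2]$ and $\rho=c$. The two losses sum to at least $ct\exp(-Cnt^{2k+1})$. Take $t=n^{-1/(2k+1)}$.

*Case 2: $k=1$.* Use the variable $\xi=1/p$, and fix $1/\bar p<\xi_0<\xi_1<1/\underline p$. Put $\Delta=n^{-1/7}$ and $\delta=\eta\Delta$. Let $f^\pm(s,\cdot)$ be continuous and piecewise linear, equal to zero at $\xi_0$, with slopes

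$$1\ \text{ for }\xi<\xi_0,\qquad\delta\pm\Delta s\ \text{ for }\xi_0<\xi<\xi_0+\Delta,\qquad\delta-s\ \text{ for }\xi>\xi_0+\Delta .$$

Set $r^\pm=b(1+\zeta f^\pm)$ and $\lambda^\pm=\xi r^\pm$, where $\zeta$ is now a small constant. Both demand functions are linear in $s$. They increase in $\xi$ with slopes between two positive constants.

The marginal revenue is $dr/d\lambda=r_\xi/(r+\xi r_\xi)$. It is nonincreasing on each piece and does not jump upward at the breakpoints. So both instances are regular.

Under $\lambda^-$, revenue is maximized at $\xi=1/\underline p$ for $s<\delta$, at $\xi_0+\Delta$ for $\delta<s<\eta$, and at $\xi_0$ for $s>\eta$. Choose $b$ so that this path consumes $x$. Then $0$ is a shadow price, and $x\le b\xi_0+C\delta$.

Under $\lambda^+$, marginal revenue is at least $c$ on the first piece. For $s\ge1/2$ it is at least $c\Delta$ on the second piece. Fix a large constant $A$, and then take $\eta$ small. Every path of maximizers at the multiplier $A\delta$ consumes at least $b\xi_0+b\Delta/2>x$. Hence the shadow price exceeds $A\delta$.

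Let $S=\{\xi>\xi_1\}$ and $s\le\delta/2$. Under $\lambda^-$, all slopes of $f^-$ are at least $\delta/2$, so the gap off $S$ is at least $c\delta$. Under $\lambda^+$, a price in $S$ earns at most $C\delta$ more than $\xi_0$ does and sells at least $c$ more. Its gap is therefore at least $\delta$ for large $A$.

Since $|\lambda^+-\lambda^-|\le C\Delta^2s$, Lemma 4(b) with $t=\delta/2$ bounds the sum of the losses below by $c\Delta^2\exp(-Cn\Delta^7)\ge c\,n^{-2/7}$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $I$ be the window, and take $v\in V$ with $\sup_{[0,1]}|v|=1$. Let $T$ be its Taylor polynomial of degree $k$ at the left end of $I$. By Assumption 1 and compactness, some coefficient of $T$ has absolute value at least $c$. Rescaling $I$ and using equivalence of norms on polynomials gives

$$\|T\|_{L^2(I)}\ge c\ell^{1/2}\sup_I|T|\ge c\ell^{k+1/2}.$$

Since $|v-T|\le C\ell^{k+1}$ on $I$, the same inequalities hold for $v$ when $\ell$ is small. Consequently an $L^2(I)$-orthonormal basis $v_0,\dots,v_k$ of $V$ satisfies $|v_j|\le C\ell^{-1/2}$ on $I$ and $|v_j|\le C\ell^{-k-1/2}$ on $[0,1]$.

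Let the probe have share $a$ and use time $\tau=a\ell$. Its sales of product $i$ form a Poisson process $X_i$ with intensity $na\lambda_i(\cdot,p)$. Estimate the $j$th coefficient of $\lambda_i(\cdot,p)$ by $(na)^{-1}\int_Iv_j\,dX_i$. This is unbiased, with variance at most $M/(na)$.

By Bernstein's inequality, with the required probability all coefficient errors are at most

$$C\ell^{1/2}\Big(\sqrt{L/(n\tau)}+L/(n\tau)\Big).$$

Multiplying by $C\ell^{-k-1/2}$ bounds the error on $[0,1]$. The result is at most $e$ for the stated $\tau$. ∎

**Proof of Lemma 2.** We first describe a *run*, which examines a single time $s$. We then average over random times.

*Step 1: a run.* Suppress $s$ and write $F=r-\mu q$. Let $e_0\ge\max\{1,M\}$ be a constant bounding the oscillation of $F$. Put $e_j=2^{-j}e_0$, let $J$ be the first index with $e_J\le\epsilon/12$, and put $\theta=\Delta/(2J)$.

Provided its probes are accurate, the run produces prices $p_j$ and numbers $\gamma_j$ with

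$$F(p)\le F(p_j)+j\theta\,|q(p)-q(p_j)|+e_j\ \ \text{for all }p\in P,\qquad|\gamma_j-q(p_j)|\le e_j. \tag{B-1}$$

At level 0, take any $p_0$ and set $\gamma_0=0$. At level $j\ge1$, let $p_j$ maximize

$$H_j(p)=F(p)-j\theta\,|q(p)-\gamma_{j-1}|$$

to within $e_j$. Let $\gamma_j$ be an estimate of $q(p_j)$ with error at most $e_j$. The triangle inequality then gives (B-1) at level $j$.

The point of the penalty is that it confines the search. Any $e_j$-maximizer $p$ of $H_j$ satisfies

$$H_j(p)\ge H_j(p_{j-1})-e_j\ge F(p_{j-1})-j\theta e_{j-1}-e_j .$$

On the other hand, (B-1) at level $j-1$ gives

$$H_j(p)\le F(p_{j-1})+(j-1)\theta e_{j-1}+e_{j-1}-\theta\,|q(p)-\gamma_{j-1}| .$$

Since $2j\theta\le1$, it follows that

$$|q(p)-\gamma_{j-1}|\le5e_j/\theta . \tag{B-2}$$

In particular $|\gamma_j-\gamma_{j-1}|\le6e_j/\theta$. We clip $\gamma_j$ so that this last bound holds even if a probe has failed.

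*Step 2: the cost of a level.* Use a grid of mesh $e_j/C$ and probes of accuracy $e_j/C$. Take $C$ so large that $H_j$ and $q$ are estimated within $e_j/4$, and change by at most $e_j/2$ when a price is rounded to the grid. By (B-2), the rounded maximizer of $H_j$ lies in the band

$$\{p:|q(p)-\gamma_{j-1}|\le6e_j/\theta\}.$$

There are $O(e_j^{1-d})$ grid lines parallel to the first axis. On each line, bisect according to whether the estimate of $q$ exceeds $\gamma_{j-1}$. After $O(L)$ rounds this finds two neighbors between which the estimate crosses $\gamma_{j-1}$, or else an end of the line. By Assumption 2(iii.), all points of the band on that line lie within $C/\theta$ grid steps of this location.

Probe all grid points within that many steps, on every line. Let $p_j$ be the one with the largest estimated $H_j$. It is an $e_j$-maximizer over $P$. The level uses $O(L)$ rounds and $\tilde O(e_j^{1-d}/\Delta)$ probes. Hence a run stopped at level $j$ has weight $\tilde O(e_j^{-d-1}/\Delta)$.

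On $\mathcal L^{\rm reg}$, the function $H_j$ is concave in $q$, and we search differently. Start with the interval $[\underline p,\bar p]$. Estimate $H_j$ within $e'=ce_j$ at the three quartile points. If an outer point has an estimate more than $2e'$ below that of another point, discard the end quarter next to it and repeat. By unimodality, no maximizer is lost.

If neither outer point is that low, the three true values lie within $4e'$ of one another. Concavity in $q$ and Assumption 2(ii.)–(iii.) then put the midpoint within $8e'\overline K/\underline K\le e_j$ of the maximum, and we return it. We also return the midpoint once the interval is shorter than $ce_j$. This takes $O(L)$ probes, so a run stopped at level $j$ has weight $\tilde O(e_j^{-2})$.

*Step 3: averaging over time.* For each $j=1,\dots,J$, draw $\nu_j=\lceil CL^5(e_j/\epsilon)^2\rceil$ independent uniform times in $[u,1]$. At each of them, perform a separate run up to level $j$. Let $Y_j$ be the average of $\gamma_j-\gamma_{j-1}$ over these runs, and put

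$$Q=(1-u)\sum_{j=1}^JY_j .$$

The runs proceed in lockstep. Every level is padded to a fixed number of rounds, and corresponding rounds of all runs use the same window. Distinct probes use disjoint shares of traffic. The runs are therefore independent, and a run stopped at level $j$ has the same law as the first $j$ levels of a full run. The expectations telescope:

$$\mathbb EQ=\int_u^1\mathbb E\,\gamma_J(s)\,ds .$$

The increments at level $j$ are bounded by $12Je_j/\Delta$. By Hoeffding's inequality, with probability at least $1-n^{-3}$ each $Y_j$ is within $w/(4J)$ of its mean. On this event $|Q-\mathbb EQ|\le w/4$.

Since $e_j\ge\epsilon/24$ and $d\ge1$, the total weight is

$$\sum_j\tilde O\big((e_j/\epsilon)^2\,e_j^{-d-1}/\Delta\big)=\tilde O(\epsilon^{-d-1}/\Delta).$$

On $\mathcal L^{\rm reg}$ it is $\tilde O(\epsilon^{-2})$.

*Step 4: conclusions (a) and (b).* Suppose $\mu'>\mu+\Delta$ is a supergradient of $U(u,\cdot)$ at $y$. Let $p'=p'(s)$ be a maximizer of $r-\mu'q$ with the largest sales rate. Since $\mu'>0$ is a minimizer in (A-1), the left derivative of that objective is nonpositive at $\mu'$. This means $y\le\int_u^1q(s,p'(s))\,ds$.

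Optimality of $p'$ and (B-1) give

$$(\mu'-\mu)\big(q(p')-q(p_J)\big)\le F(p')-F(p_J)\le\tfrac\Delta2\,|q(p')-q(p_J)|+e_J .$$

Hence $q(p')\le q(p_J)+2e_J/\Delta\le\gamma_J+w/4$ whenever the probes of the run are accurate.

A run contains a failed probe with probability $O(n^{-6})$, and always $|\gamma_J|=\tilde O(n)$. Since $w\ge1/n$, taking expectations gives $q(s,p'(s))\le\mathbb E\gamma_J(s)+w/2$. Therefore $y\le\mathbb EQ+w/2<Q+w$, which proves (a).

If instead $\mu'<\mu-\Delta$, then $\mu'<\bar p$ and the right derivative is nonnegative. Take the maximizer with the smallest sales rate. The same displayed inequality now gives $q(p')\ge\gamma_J-w/4$. It follows that $y>Q-w$, which proves (b). ∎

**Proof of Lemma 3.**

*Step 1: the near term.* Probe a full grid of mesh $\epsilon/h$ at accuracy $\epsilon/h$. This has weight $O((h/\epsilon)^{d+2})$, which is $O(h\epsilon^{-d-2})$.

Let $W(z)$ be the largest estimated net value of a plan on $[t,t+h]$ that uses grid prices and has quota $z$. The function $W$ is known to the seller and is concave, with slopes in $[0,\bar p]$. Estimation and rounding change net values by at most $C\epsilon$. By (A-2), it suffices to maximize the concave function

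$$G(z)=W(z)+U(t+h,y-z)$$

over $[0,Mh]$ to within $C\epsilon L$. We then return that $z$ and a plan attaining $W(z)$.

*Step 2: bisection on the quota.* Let $z$ be the midpoint of the current interval, and let $\beta$ be a supergradient of $W$ at $z$. For every power of two $\Delta\in[\epsilon/h,1]$, put $w=\epsilon/\Delta$. Apply Lemma 2 with $u=t+h$ and $\mu=\beta\mp\Delta$, obtaining $Q^\mp$. These calls run in parallel.

* If $y-z\ge Q^-+w$ for some $\Delta$, then $G$ has a nonnegative supergradient at $z$, by Lemma 2(a). Discard the left half.
* Otherwise, if $y-z\le Q^+-w$ for some $\Delta$, then $G$ has a nonpositive supergradient at $z$, by Lemma 2(b). Discard the right half.
* Otherwise, stop and return $z$.

The current interval always contains a maximizer. If its length falls below $\epsilon$, return any point of it. This loses at most $\bar p\epsilon$.

*Step 3: a stopping point is nearly optimal.* Suppose the procedure stops at $z$. For each $\Delta$ and each $a\ge2\epsilon/\Delta$, we have $y-z-a\le Q^--w$. By Lemma 2(b), the slopes of $U(t+h,\cdot)$ at that point are at least $\beta-2\Delta$. The slopes of $W$ to the right of $z$ are at most $\beta$. Thus $G'(z+a)\le2\Delta$ wherever the derivative exists.

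For $a\ge2\epsilon$, choose the smallest available $\Delta$ that is at least $\max\{2\epsilon/a,\epsilon/h\}$. This gives

$$G'(z+a)\le8\epsilon/a+4\epsilon/h .$$

For $a<2\epsilon$, use $G'\le\bar p$. Integrating shows that $G(z+a)\le G(z)+C\epsilon L$ for all $0\le a\le Mh$. The same argument with $Q^+$ and Lemma 2(a) covers points to the left of $z$.

There are $O(L)$ bisection steps and $O(L^2)$ calls to Lemma 2, each with $\Delta\ge\epsilon/h$. The bounds on rounds, weight and failure probability follow. ∎

**Proof of Lemma 4.** Admissibility gives $\mathbb E\int_0^1q\,ds\le x$. By (A-1),

$$J_n^\pi/n=\mathbb E\int_0^1r\,ds\le\mu x+\mathbb E\int_0^1(r-\mu q)\,ds=J^D-\mathbb E\int_0^1g\,ds .$$

This is (a).

For (b), let $E$ be the event that the price lies off $S$ for at least half of $[0,t]$. By (a),

$$\Lambda(\lambda^0)+\Lambda(\lambda^1)\ge\frac{t\rho}{2}\big(\mathbb P^0(E)+\mathbb P^1(E^c)\big).$$

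Let $D$ be the Kullback–Leibler divergence between the laws of the history up to time $t$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives $\mathbb P^0(E)+\mathbb P^1(E^c)\ge e^{-D}/2$. The likelihood formula for point processes (Brémaud 1981, Chapter VI) gives

$$D=n\,\mathbb E^0\!\int_0^t\sum_i\Big(\lambda_i^0\log\frac{\lambda_i^0}{\lambda_i^1}-\lambda_i^0+\lambda_i^1\Big)ds\le n\,\mathbb E^0\!\int_0^t\sum_i\frac{(\lambda_i^0-\lambda_i^1)^2}{\lambda_i^1}\,ds .$$

Both integrands are read as zero at $p_\infty$. Since $\lambda_i^1\ge c$ on $P$, part (b) follows. ∎
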